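# An Information Theoretic Limit on Overcounting by Sets of Conjunctive Rules

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The J-measure of Smyth and Goodman scores rules one at a time. When any attribute may serve as a right-hand side, many rules can report the same dependence, and the sum of their scores can exceed the total correlation $C$ of the attributes. We determine how large the excess can be. Suppose that the rules are conjunctive, that each fires with probability at least $\tau$, and that two rules about the same attribute never fire together. Then their J-measures sum to at most $6C\log_2^2(4/\tau)$, whatever the number of attributes, their alphabets and priors, and the lengths of the rules. For binary attributes the best possible factor is $(1/4+o(1))\ln^2(1/\tau)$ as $\tau\to0$. For binary attributes with uniform priors it is $(1+o(1))\log_2(1/\tau)$. These results give lower bounds, tight in the worst case, on the collective information of such a rule set in terms of its individual scores. No factor depending only on $\tau$ suffices for "X of N" rules.**

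*Index Terms*— **Cross entropy, generalized rule induction, J-measure, maximum entropy, rule sets, total correlation.**

## I. Statement of the Problem

Suppose that a network operator keeps a log in which each record shows the states of a thousand alarms. The alarms go off independently, but a record is written only when at least one of them is on. The log therefore contains a single regularity. A rule language can state it in a thousand ways, one for each alarm: if all the others are off, then this one is on. Each of these rules is correct and each has a positive information content. How much has the operator learned from all of them together?

The question arises from the work of Smyth and Goodman [1] on *generalized rule induction*, in which rules about all attributes compete on one scale, the J-measure. They point out that their ITRULE algorithm ranks rules individually, and they leave the collective value of a rule set unquantified. Repetition is already visible in their experiments. Six of the ten best rules for the mutual funds data [1, Fig. 4] form three pairs, and within each pair the conclusion has merely changed places with a condition.

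We ask how far the J-measure can be extended from single rules to sets of rules by adding the scores. One might expect the overcounting to grow with the length of the rules, since a dependence among $k+1$ attributes can be read in $k+1$ directions. We show that it is bounded in terms of the probability $p(y)$ that a left-hand side occurs, regardless of length. Smyth and Goodman proposed this same probability, in place of a count of propositions, as the measure of a rule's simplicity.

Section II reviews earlier work and Section III gives the definitions. Section IV constructs rule sets which overcount. Section V states the matching bounds, and Section VI draws consequences for rule induction. The proofs of the bounds are in the Appendix.

## II. Background on Collective Bounds

The bounds in [1] concern one rule and its specializations. So do the later pruning bounds of Morishita and Sese [2] and Hämäläinen [3]. Maximum entropy models have been used to evaluate sets of patterns, for example by Mampaey *et al.* [4], and we adopt that criterion. When the dependences are acyclic, as in the trees of Chow and Liu [5], the chain rule prevents overcounting. Generalized rule induction produces cycles, as do the dependency networks of Heckerman *et al.* [6].

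The closest results come from circuit complexity. Paturi, Pudlák, and Zane [7] used a random ordering of the variables to bound the number of isolated solutions of a formula with short clauses. Meir and Wigderson [8] showed that in a string of nearly full entropy, few coordinates can be predicted from short certificates on the other coordinates. Smal and Talebanfard [9] tightened that theorem by the random ordering method. In our setting their argument bounds the overcounting by a factor $k+1$ for rules with at most $k$ conditions (see Lemma A.1). For the alarm log this factor is the number of attributes, which is trivial.

Göös *et al.* [10] extended the Meir–Wigderson theorem to blocks of coordinates, again for certificates of bounded size. Viola [11] allowed predictors which read every other bit. He showed that if $n$ bits have entropy at least $n-a$, then at most $O(2^da\log^{d+1}g)/\epsilon^5$ of them can be predicted with advantage $\epsilon$ by circuits of size $g$ and depth $d$.

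These theorems measure the deficit of entropy from the uniform distribution, and they depend on the syntactic size of the predictor. Some of them allow richer predictors than ours, including overlapping certificates, so our results do not contain them. For conjunctive rules we remove the dependence on size, allow arbitrary priors, and obtain the optimal order of growth. The priors change the answer: the factor is a logarithm for fair bits and a squared logarithm in general.

Besides random ordering, we borrow two tools. One is the density-restoring partition of Göös, Pitassi, and Watson [12]. The other is symmetrization with an independent copy, in the information theoretic form used by Steinke and Zakynthinou [13].

## III. The Information Content of a Set of Rules

Let the attributes $X_1,\ldots,X_n$ have finite alphabets and joint distribution $\mu$, which may be a population or the empirical distribution of a database. We discard values of probability zero and constant attributes. Let $\pi_i$ be the prior (marginal) distribution of $X_i$, and let $\pi$ be the product of the priors. Information is measured in nats. The *total correlation* [14] is

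$$C=\sum_iH(X_i)-H(X_1,\ldots,X_n)=D(\mu\|\pi), \tag{1}$$

where $D$ is the Kullback–Leibler divergence. It is also the minimum of $D(\mu\|\pi')$ over all product distributions $\pi'$.

A *rule about $X_i$* has the form "if $y$ then $X_i=x$," where $y$ is a conjunction of conditions $X_j\in S_j$ on distinct attributes other than $X_i$. This includes the propositions and negated propositions of [1]. The number of conditions is the *order* of the rule. Its J-measure is

$$J=p(y)\,d\big(p(x|y)\,\|\,p(x)\big),\qquad d(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}. \tag{2}$$

Rules which never fire are omitted from all sums. The *lift* of a rule is

$$\Lambda=\max_u\frac{\mu(X_i=u\mid y)}{\pi_i(u)}.$$

We have $1\le\Lambda\le1/p(y)$, and hence the bound $J\le p(y)\ln(1/p(y))$ of [1].

Repeating a rule inflates the sum of the scores without limit, so such repetition must be charged for. A list $R$ of rules has *overlap at most $r$* if no attribute vector fires more than $r$ rules about the same attribute. A list with one rule per attribute has overlap 1. So does a list made of the leaves of one decision tree per attribute. Rules about different attributes may fire together freely.

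Define the *overcounting factor*

$$\Gamma(\tau)=\sup\frac{\sum_RJ}{rC}. \tag{3}$$

The supremum is over all $n$, all alphabets, all $\mu$ with $C>0$, all $r\ge1$, and all lists of overlap at most $r$ in which every rule has $p(y)\ge\tau$. We write $\Gamma_{\rm bin}$ when the attributes are required to be binary, and $\Gamma_{\rm fair}$ when they are binary with uniform priors. Thus $\Gamma_{\rm fair}\le\Gamma_{\rm bin}\le\Gamma$.

## IV. Three Examples of Overcounting

All three examples have overlap 1.

*Example 1 (parity):* This is the familiar extremal case of the random ordering method. Let $k\ge1$, and let $k+1$ bits be uniform on the vectors of even weight. For each bit take the $2^k$ rules which specify all the other bits. Each has $p(y)=2^{-k}$ and $J=2^{-k}\ln2$, while $C=\ln2$. Hence

$$\Gamma_{\rm fair}(2^{-k})\ge k+1. \tag{4}$$

*Example 2 (the alarm log):* Take $N\ge2$ independent bits, each equal to 1 with probability $\theta$, and condition on their not all being 0. Put $\varepsilon=(1-\theta)^N$. Comparison with the unconditioned product distribution gives

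$$C\le\ln\frac1{1-\varepsilon}\le\frac{\varepsilon}{1-\varepsilon}. \tag{5}$$

The rule "if all other bits are 0 then $X_i=1$" has $p(x|y)=1$, $p(x)=\theta/(1-\varepsilon)$, and $p(y)\ge\theta\varepsilon/(1-\varepsilon)$. The $N$ rules of this form therefore satisfy

$$\sum J\ \ge\ \frac{\varepsilon}{1-\varepsilon}\cdot N\theta\ln\frac{1-\varepsilon}{\theta}. \tag{6}$$

With $N=1000$ and $\theta=0.005$, the sum exceeds $26C$.

Now let $\theta=(\ln N)/N$ and $N\to\infty$. Then $\varepsilon=(1+o(1))/N$, every rule has $p(y)\ge N^{-2}$ for large $N$, and $\sum J\ge(1-o(1))\,C\ln^2N$. Choosing $N=\lfloor\tau^{-1/2}\rfloor$ gives

$$\Gamma_{\rm bin}(\tau)\ge\left(\tfrac14-o(1)\right)\ln^2\frac1\tau\qquad(\tau\to0). \tag{7}$$

*Example 3 ("X of N" rules):* Smyth and Goodman suggest enlarging the rule language to threshold conditions. Let $n$ be even, and let $n$ bits be uniform on the vectors of weight $n/2$. The rule "if at least $n/2$ of the other bits are 1 then $X_i=0$" has $p(y)=1/2$ and $J=(\ln2)/2$. Since $\binom n{n/2}\ge2^n/\sqrt{2n}$, we have $C\le\frac12\ln(2n)$. The $n$ rules of this form give

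$$\frac{\sum J}{C}\ge\frac{n}{\log_2(2n)}. \tag{8}$$

For this language the overcounting factor is infinite even at $\tau=1/2$ with uniform priors.

## V. Bounds on the Sum of the J-Measures

Throughout this section $R$ is a list of conjunctive rules of overlap at most $r$. We begin with bits whose predictions are scored against the prior $1/2$. For later use we do not require this to be their true prior.

*Theorem 1:* Let $\nu$ be any distribution on $\{0,1\}^n$ and let $\omega$ be the uniform distribution. For a rule about $X_i$ put $J^\circ=\nu(y)\,d(\nu(X_i=1|y)\,\|\,\frac12)$. For every $0<\gamma<1$,

$$\sum_R\frac{J^\circ}{\ell(\nu(y))}\le rD(\nu\|\omega),\qquad\text{where}\quad\ell(a)=\frac1\gamma+\frac{\log_2(1/a)}{1-\gamma}. \tag{9}$$

With uniform priors, $J^\circ=J$ and $D(\nu\|\omega)=C$. Taking $\gamma=1/(1+\sqrt k)$ and recalling (4), we obtain

$$k+1\le\Gamma_{\rm fair}(2^{-k})\le(1+\sqrt k)^2 \tag{10}$$

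for every integer $k\ge1$. By monotonicity, $\Gamma_{\rm fair}(\tau)=(1+o(1))\log_2(1/\tau)$.

A quadratic form of (9) is also useful. Write $a=\nu(y)$ and $b=E_\nu[(2X_i-1)1_y]$. Pinsker's inequality gives $J^\circ\ge b^2/(2a)$, so the choice $\gamma=1/2$ yields

$$\sum_R\Phi(a,b)\le rD(\nu\|\omega),\qquad\Phi(a,b)=\frac{b^2}{4a\log_2(2/a)}. \tag{11}$$

For instance, suppose that for each $i$ a decision tree on the other bits guesses $X_i$ correctly with probability $1/2+\epsilon_i$, and that the leaf it reaches has entropy $H_i$ bits. Summing over its leaves gives $\sum|b|\ge2|\epsilon_i|$ and $\sum a\log_2(2/a)=1+H_i$. By (11) and the Cauchy–Schwarz inequality,

$$\sum_i\frac{\epsilon_i^2}{1+H_i}\le D(\nu\|\omega).$$

In the decision tree case of [8], [9], the depth of the tree can therefore be replaced, up to a constant factor, by the entropy of its leaf.

The next theorem places no restriction on the attributes.

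*Theorem 2:* For arbitrary finite alphabets and arbitrary $\mu$,

$$\sum_R\frac{J}{(1+\ln\Lambda)\log_2(4/p(y))}\le8rC. \tag{12}$$

Consequently

$$\sum_R\frac{J}{\log_2^2(4/p(y))}\le6rC,\qquad\text{and}\qquad\Gamma(\tau)\le6\log_2^2\frac4\tau. \tag{13}$$

Together with (7), this shows that $\Gamma(\tau)=\Theta(\log^2(1/\tau))$.

Inequality (12) also describes the passage from one logarithm to two. If every value has prior at least $\delta$, then $\Lambda\le1/\delta$, and the factor is $O(\ln(1/\delta)\ln(1/\tau))$. This order is attained whenever $\tau\le e^{-4}$ and $\sqrt\tau\le\delta\le1/4$. To see this, take $\theta=\delta$ and $N=\lfloor\ln(1/\tau)/(4\delta)\rfloor$ in Example 2. Then $\sqrt\tau\le\varepsilon\le1/2$, all priors are at least $\delta$, and $p(y)\ge\tau$. By (5) and (6), $\sum J/C\ge\frac14(\ln(1/\tau)-1)\ln(1/(2\delta))$.

Finally, for binary attributes the alarm log is asymptotically the worst case, including the leading constant.

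*Theorem 3:* As $\tau\to0$,

$$\Gamma_{\rm bin}(\tau)=\left(\tfrac14+o(1)\right)\ln^2\frac1\tau. \tag{14}$$

## VI. Consequences for Generalized Rule Induction

A database with many attributes may have a very large total correlation, most of it unrelated to any rule on the list. The theorems are then best applied to the distribution which the rules themselves describe.

Let $G(R)$ be the least total correlation of any distribution that agrees with $\mu$ on all priors and on $p(y)$ and $p(x,y)$ for every rule in $R$. The minimum is attained by the maximum entropy distribution under these linear constraints. By Csiszár's Pythagorean identity [15], coding records from $\mu$ with that distribution saves exactly $G(R)$ nats per record, in ideal code length, over coding the attributes independently. We take $G(R)$ as the collective information of the rules.

*Corollary 1:* Every list $R$ of conjunctive rules of overlap at most $r$ satisfies

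$$G(R)\ge\frac1{6r}\sum_R\frac{J}{\log_2^2(4/p(y))}. \tag{15}$$

If the attributes are binary and every $p(y)\ge\tau$, then as $\tau\to0$,

$$G(R)\ge\frac{4-o(1)}{r\ln^2(1/\tau)}\sum_RJ,$$

and the constant 4 cannot be increased.

*Proof:* The constraints fix every $J$ and every $p(y)$, so Theorems 2 and 3 apply to the minimizing distribution. Since $G(R)\le C$, Example 2 shows that the constant is best possible. ∎

The right side of (15) is computed from the rules and two columns of ITRULE's printed output, with no model to fit. Deleting rules until their dependences are acyclic cannot give such a guarantee. In Example 2 any two rules form a cycle, so only one of the $N$ scores would survive.

We can also dispense with the threshold $\tau$. Let $J_i^*$ be the largest J-measure of any conjunctive rule about $X_i$.

*Corollary 2:* Fix $c>0$. As $n\to\infty$, the supremum of $\sum_iJ_i^*$ over distributions of $n$ binary attributes with $C\le c$ is $(\frac14+o(1))\,c\ln^2n$.

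*Proof:* Choose a best rule for each attribute and put $\tau=c/n$. For large $n$, the chosen rules with $p(y)<\tau$ contribute at most $n\tau\ln(1/\tau)=c\ln(n/c)$. Theorem 3 bounds the contribution of the others.

For the lower bound, use Example 2 with $N=\lfloor\sqrt{n/(2c)}\rfloor$ and $\theta=(\ln N)/N$. Take $\lfloor c(1-\varepsilon)/\varepsilon\rfloor=(1+o(1))cN$ independent copies. For large $n$ they use at most $n$ attributes, and we let the remaining attributes be independent fair bits. By (5) the total correlation is at most $c$. By (6) the scores sum to at least $(1-o(1))\,c\ln^2N$. ∎

## VII. Conclusion

For conjunctive rules of bounded overlap, the probability of the left-hand sides limits how often the same information can be counted. The worst factor is $(1+o(1))\log_2(1/\tau)$ for fair bits, $(\frac14+o(1))\ln^2(1/\tau)$ for arbitrary bits, and $\Theta(\log^2(1/\tau))$ for arbitrary alphabets. The guarantee is lost if the language is extended to "X of N" rules.

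We have not determined the leading constant for nonbinary alphabets. The bounds on $G(R)$ are lower bounds only, and they do not address the conjecture in [1] that selecting an optimal set of rules is computationally intractable.

## Appendix

In the two lemmas, $\nu$ is a distribution on binary vectors and $\pi$ is any product distribution of full support. We also write $\pi$ for its marginal on a subset of the attributes. On binary attributes, each condition of a conjunction fixes one bit. The first lemma is the random ordering argument of [7], [9].

*Lemma A.1:* For a list of overlap at most $r$, with $k$ denoting the order of each rule,

$$\sum_R\frac{\nu(y)\,d(\nu(X_i=1|y)\,\|\,\pi_i(1))}{k+1}\le rD(\nu\|\pi).$$

*Proof:* Fix an ordering of the attributes. Let $\Delta_i\ge0$ be the divergence from $\pi_i$ of the conditional law of $X_i$ given its predecessors. The chain rule gives $\sum_iE\Delta_i=D(\nu\|\pi)$, so the overlap condition gives $\sum_RE[1_y\Delta_i]\le rD(\nu\|\pi)$.

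If all attributes of $y$ precede $X_i$, convexity of the divergence gives $E[1_y\Delta_i]\ge\nu(y)\,d(\nu(X_i=1|y)\|\pi_i(1))$. In a uniformly random ordering this happens with probability $1/(k+1)$. Averaging over orderings proves the lemma. ∎

The second lemma is a weighted form of the partition in [12]. Assign a nonnegative *gain* to each condition $X_j=0$ and $X_j=1$. Let $g(z)$ be the sum of the gains of the conditions in a conjunction $z$.

*Lemma A.2:* The support of $\nu$ has a partition into parts $E_t$ of probabilities $w_t>0$, each contained in a conjunction $z_t$, with the following properties. Call the attributes not mentioned by $z_t$ *free*, and let $\nu_t$ be their law given $E_t$. Then every conjunction $z$ on the free attributes satisfies

$$\nu_t(z)\le\pi(z)e^{g(z)}, \tag{16}$$

and

$$\sum_tw_t\big[D(\nu_t\|\pi)+g(z_t)\big]\le D(\nu\|\pi)+1. \tag{17}$$

*Proof:* Let $A_t$ be the part of the support not yet assigned, and let $m_t=\nu(A_t)$. Among conjunctions $z$ with $\nu(z|A_t)\ge\pi(z)e^{g(z)}$, choose $z_t$ with as many conditions as possible. The empty conjunction qualifies, so a choice exists. Put $E_t=A_t\cap z_t$, which is nonempty, and continue until the support is exhausted.

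If $z$ violated (16), then $z_t\wedge z$ would qualify and have more conditions. This proves (16).

Since $w_t/\pi(z_t)\ge m_te^{g(z_t)}$,

$$D(\nu\|\pi)=\sum_tw_t\left[D(\nu_t\|\pi)+\ln\frac{w_t}{\pi(z_t)}\right]\ge\sum_tw_t\big[D(\nu_t\|\pi)+g(z_t)\big]+\sum_tw_t\ln m_t.$$

The intervals $(m_t-w_t,m_t]$ partition $(0,1]$, so the last sum is at least $\int_0^1\ln u\,du=-1$. ∎

The additive constant in (17) will be removed by *replication*. Take $Q$ independent copies of the attributes, each with its own copy of the rules. The overlap and the statistics of each rule are unchanged, while the divergence and all sums over rules are multiplied by $Q$. A general bound $r(D+1)$ on such a sum thus improves to $r(D+1/Q)$, and in the limit to $rD$.

### *Proof of Theorem 1*

Apply Lemma A.2 with $\pi=\omega$ and gain $\gamma\ln2$ for every condition. For a rule about $X_i$, let $a_t=\nu(y|E_t)$. When $a_t>0$, let $j_t=d(\nu(X_i=1|y,E_t)\|\frac12)$. Terms with $a_t=0$ are read as zero. Fix $t$ and divide the rules with $a_t>0$ into two cases.

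*Case i) $X_i$ is free:* On $E_t$, the conjunction $y$ reduces to its $k_t$ conditions on free attributes. By (16), $a_t\le2^{-(1-\gamma)k_t}$, so $k_t+1\le\ell(a_t)$. The reduced rules have overlap at most $r$. By Lemma A.1, the sum of $a_tj_t/\ell(a_t)$ over these rules is at most $rD(\nu_t\|\omega)$.

*Case ii) $X_i$ is fixed by $z_t$:* Here $j_t=\ln2$ and $\ell(a_t)\ge1/\gamma$. For each fixed attribute, the numbers $a_t$ of the rules about it sum to at most $r$. These rules therefore contribute at most $rg(z_t)$.

Adding the two cases and using (17),

$$\sum_R\sum_t\frac{w_ta_tj_t}{\ell(a_t)}\le r\big(D(\nu\|\omega)+1\big). \tag{18}$$

It remains to recombine the parts for each rule. Write $a=\nu(y)=\sum_tw_ta_t$ and $j=J^\circ/a$. For $|v|\le1$,

$$d\left(\tfrac{1+v}2\,\big\|\,\tfrac12\right)=\sum_{m\ge1}\frac{v^{2m}}{2m(2m-1)}.$$

The square root of this series is a weighted Euclidean norm of the nonnegative convex functions $|v|^m$, and is therefore convex. Hence $\sum_tw_ta_t\sqrt{j_t}\ge a\sqrt j$. The function $a\ell(a)$ is concave, so $\sum_tw_ta_t\ell(a_t)\le a\ell(a)$. By the Cauchy–Schwarz inequality,

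$$\sum_t\frac{w_ta_tj_t}{\ell(a_t)}\ge\frac{\left(\sum_tw_ta_t\sqrt{j_t}\right)^2}{\sum_tw_ta_t\ell(a_t)}\ge\frac{J^\circ}{\ell(a)}.$$

Substitution in (18), followed by replication, proves (9). ∎

### *Proof of Theorem 2*

Draw independently $X\sim\mu$, $X'\sim\pi$, and a uniform sign vector $\xi\in\{-1,1\}^n$. Set $(U_j,V_j)=(X_j,X_j')$ if $\xi_j=1$, and $(U_j,V_j)=(X_j',X_j)$ otherwise. Let $W=(U,V)$, and let $\nu_W$ be the law of $\xi$ given $W$.

The map $(X,X',\xi)\mapsto(W,\xi)$ is a bijection which preserves $\pi\times\pi\times\omega$. The chain rule therefore gives

$$E\,D(\nu_W\|\omega)\le C. \tag{19}$$

Given $W$, each $X_j$ is a function of $\xi_j$. A condition $X_j\in S_j$ is then vacuous, impossible, or equivalent to fixing $\xi_j$. Thus every rule about $X_i$ that can still fire becomes a conjunctive rule about $\xi_i$, and the overlap remains at most $r$. Put $a_W=P(y|W)$ and $b_W=E[\xi_i1_y|W]$. Applying (11) for each $W$ and using (19),

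$$\sum_RE\,\Phi(a_W,b_W)\le rC. \tag{20}$$

With $\Phi(0,0)=0$, the function $\Phi$ is convex on $|b|\le a\le1$. This is because $b^2/v$ is jointly convex and nonincreasing in $v>0$, while $a\log_2(2/a)$ is concave.

Fix a rule and let $f(u)=\mu(X_i=u|y)/\pi_i(u)$. The variable $U_i$ has law $\pi_i$. Separating the two values of $\xi_i$ gives

$$E[a_W|U_i=u]=p(y)\frac{f(u)+1}2,\qquad E[b_W|U_i=u]=p(y)\frac{f(u)-1}2.$$

The first quantity is at least $p(y)/2$. Jensen's inequality, applied conditionally on $U_i$, now yields

$$E\,\Phi(a_W,b_W)\ge\frac{p(y)}{8\log_2(4/p(y))}\sum_u\pi_i(u)\frac{(f(u)-1)^2}{f(u)+1}. \tag{21}$$

To compare this with $J$, we use

$$f\ln f-f+1\le\big(1+\ln\max\{f,1\}\big)\frac{(f-1)^2}{f+1}\qquad(f\ge0). \tag{22}$$

For $f\le1$, this follows from $\ln f\le2(f-1)/(f+1)$. For $f\ge1$, it rearranges to $(3f-1)\ln f\le2f(f-1)$, which follows from $\ln f\le(f-1)/\sqrt f$ and $3f-1\le2f^{3/2}$.

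Merging the values of $X_i$ other than $x$ cannot increase divergence, so

$$J\le p(y)\sum_u\pi_i(u)\big(f(u)\ln f(u)-f(u)+1\big).$$

Combining this with (20)–(22) proves (12). Finally, $1+\ln\Lambda\le\ln(4/p(y))$ and $8\ln2<6$, which gives (13). ∎

### *Proof of Theorem 3*

The lower bound is (7). For the upper bound put

$$L=\ln\frac1\tau,\qquad\rho=L^{-2},\qquad s=\frac1{\ln L},\qquad\sigma=\ln\big(1+s(1-\rho)-s^2\big).$$

Take $L$ large enough that $0<\sigma\le s\le1/2$. Note that $\sigma/s\to1$. Label the values of each attribute so that $\theta_j=\pi_j(1)\le1/2$, and call $X_j$ *rare* if $\theta_j\le\rho$. We divide the rules by their lift.

*Case i) $\Lambda\le L^2$:* By (12), the J-measures of these rules sum to $O(L\ln L)\,rC$, which is $o(L^2)\,rC$.

*Case ii) $\Lambda>L^2$:* All remaining sums are over these rules. Since the value 0 has lift at most 2, the maximum lift belongs to the value 1. Hence $\theta_i\le1/\Lambda$, so $X_i$ is rare. Put

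$$q=\mu(y,X_i=1),\qquad B=\ln\frac{\theta_i}q\ge0.$$

Then $\ln\Lambda+B=\ln(1/p(y))\le L$. The value 0 contributes a nonpositive term to $J$, and so

$$J\le q(L-B),\qquad\theta_i\,p(y)=q/\Lambda\le\rho q. \tag{23}$$

Apply Lemma A.2 to $\mu$ and $\pi$, with gain 1 for each condition $X_j=1$ on a rare attribute and gain 0 otherwise. For each rule write $a_t=\mu(y|E_t)$ and $q_t=\mu(y,X_i=1|E_t)$. Define

$$\varphi_i(u)=\frac{u}{1+s\ln(e\theta_i/u)}\quad(0<u\le e\theta_i),\qquad\varphi_i(0)=0.$$

Fix a part $E_t$, and consider a rule with $X_i$ free and $q_t>0$. Among its conditions on free rare attributes, let $h$ be the number of the form $X_j=1$, and let $\lambda$ be the sum of $\theta_j$ over those of the form $X_j=0$. Applying (16) to the free conditions of $y$ together with $X_i=1$ gives

$$q_t\le e\theta_i(e\rho)^he^{-\lambda}.$$

Since $\ln(1/(e\rho))\ge1/s$, it follows that $q_t\le e\theta_i$ and

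$$h+s\lambda\le s\ln(e\theta_i/q_t). \tag{24}$$

We next reveal most of the attributes, so that the rules become short. Draw the free attributes from $\nu_t$ and form a random set $T$ of free rare attributes. Include every one with $X_j=1$, and include each one with $X_j=0$ independently with probability $s\theta_j$. Let the observation $Z$ consist of $T$ and the values of the free attributes outside $T$.

If the attributes were drawn from $\pi$ instead, those in $T$ would be independent given $Z$. Each would equal 1 with probability $1/(1+s_j)$, where $s_j=s(1-\theta_j)$. By the chain rule, the expected divergence of the actual conditional law from this product law is at most $D(\nu_t\|\pi)$.

Apply Lemma A.1 to these two conditional laws, using the rules with $i\in T$ whose conditions outside $T$ hold. The order $k$ of such a rule is now its number of conditions inside $T$. Let $\alpha$ and $\beta$ be the conditional probabilities of $(y,X_i=1)$ and $(y,X_i=0)$. For any $0<v<1$, nonnegativity of $d(\alpha/(\alpha+\beta)\,\|\,v)$ gives

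$$(\alpha+\beta)\,d\left(\frac\alpha{\alpha+\beta}\,\Big\|\,\frac1{1+s_i}\right)\ge\alpha\ln\big(v(1+s_i)\big)+\beta\ln\frac{(1-v)(1+s_i)}{s_i}.$$

With $v=1-s_i^2/(1+s_i)$, the right side equals

$$\alpha\ln(1+s_i-s_i^2)-\beta\ln(1/s_i)\ \ge\ \sigma\alpha-\beta\ln(2/s).$$

Divide by $k+1$ and average over $Z$. For the positive term, $X_i=1$ implies $i\in T$. Given any attribute vector satisfying $y$, the mean of $k$ is $h+s\lambda$. By Jensen's inequality and (24), this term contributes at least

$$\frac{\sigma q_t}{1+h+s\lambda}\ge\sigma\varphi_i(q_t),$$

and the same lower bound holds trivially when $q_t=0$. For the negative term, the event $(y,X_i=0,i\in T)$ has probability at most $s\theta_ia_t$, and $s\ln(2/s)\le1$. We conclude that

$$\sum_{X_i\text{ free}}\big[\sigma\varphi_i(q_t)-\theta_ia_t\big]\le rD(\nu_t\|\pi). \tag{25}$$

If $z_t$ fixes $X_i=0$, then $q_t=0$. If it fixes $X_i=1$, that condition has gain 1, and the numbers $q_t$ of the rules about $X_i$ sum to at most $r$. Hence

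$$\sum_{X_i\text{ fixed}}q_t\le rg(z_t). \tag{26}$$

We now recombine the parts. If $\kappa\ge1$ denotes the denominator of $\varphi_i$, then $\varphi_i'=1/\kappa+s/\kappa^2$. Since $\kappa$ decreases in $u$, the function $\varphi_i$ is convex, with slope at most 2. For each rule write $q=q'+q''$, where $q'$ is the sum of $w_tq_t$ over the parts in which $X_i$ is free. Using $\varphi_i(0)=0$ and $\sigma\le1/2$,

$$\sigma\sum_{t:\,X_i\text{ free}}w_t\varphi_i(q_t)+q''\ \ge\ \sigma\varphi_i(q')+q''\ \ge\ \sigma\varphi_i(q).$$

Add (25) and (26), average with the weights $w_t$, and apply (17) and (23). Since $\varphi_i(q)=q/(s(\ln L+1+B))$, the result is

$$\sum q\left[\frac{\sigma/s}{\ln L+1+B}-\rho\right]\le r(C+1).$$

Replication replaces $C+1$ by $C$. Because $B\le L$, $\rho=L^{-2}$, and $\sigma/s\to1$, we obtain

$$\sum\frac q{\ln L+1+B}\le(1+o(1))\,rC, \tag{27}$$

where the $o(1)$ depends only on $L$.

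Finally, the inequality of arithmetic and geometric means gives

$$(L-B)(\ln L+1+B)\le\tfrac14(L+\ln L+1)^2.$$

By (23) and (27), the J-measures in case ii) sum to at most $(\frac14+o(1))L^2rC$. Adding case i) proves the theorem. ∎
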